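# THE PRICE OF REPLICATION INVARIANCE: SHARP BIAS–CURVATURE LIMITS FOR SIGNED EVIDENCE POOLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multiple-instance learning (MIL), a source can gain influence merely by being sampled more often. The signed determinantal operator DENO is invariant when a whole bag is replicated, but not when only some sources are. We determine how far this guarantee can be improved. Consider bags of $N$ instances with evidence in $[-1,1]$, and $C^2$ pooling rules that return the common evidence of a constant bag. For fixed $\varepsilon\le1$, any such rule that selective replication moves by at most $\varepsilon$ per effective source has maximum-norm curvature at least $(1-o(1))\ln N/(2\varepsilon)$ in the evidence. No convexity, monotonicity or architecture is assumed. We construct *signed capacity pooling*, which asymptotically attains this bound uniformly over Gaussian similarity geometries and keeps DENO's exact source reduction and additivity. Mixing it with the mean gives the rest of the asymptotic frontier. DENO itself, under any gain, bandwidth and mixture weight, needs curvature $\Omega(N^{1/\varepsilon})$ in the similarity representation to reach bias $\varepsilon$ while resolving sources at unit distance by a fixed margin. For nonsmooth rules we prove an asymptotically sharp trade-off between sensitivity to exact duplicates and to small independent noise.

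## 1 INTRODUCTION

A bag in multiple-instance learning (Dietterich et al., 1997) often holds several observations of one source. When their number is an accident of sampling, the bag score should depend on it as little as possible. The score should also be smooth, since curvature controls both the accuracy of gradient steps and the bias caused by zero-mean noise. Mean pooling has the second property and max pooling has the first. DENO (Anonymous, 2027) is a smooth operator that contrasts two log-determinants of a degree-normalized kernel. Its invariance guarantee covers uniform replication, and covers selective replication only for the determinantal branch on perfectly separated sources. We ask how much more any operator can guarantee.

Related limits on duplicates concern continuity. Bueno & Hylton (2021) show that, over sets of unbounded size, only constants can be uniformly approximated by both max-pooling and mean-pooling networks. Clone-robust weightings are studied by Procaccia et al. (2025) and by Berriaud & Wattenhofer (2025), who also exhibit incompatible continuity axioms. The quantitative bounds closest to ours concern a particular architecture (Veličković et al., 2024) or a particular target, the maximum. Improving on Epasto et al. (2020), Samakhoana & Grimmer (2025) show that a convex, 1-smooth overestimate of the maximum of $N$ numbers errs by at least about $0.8145\ln N$. A replication-robust rule need not be convex or close to the maximum, so these bounds do not apply to it. The optimal rules below are in fact nonconvex.

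We make four contributions.

1. We prove an inequality between replication bias and curvature for every symmetric $C^2$ function of sufficiently many variables (Theorem 1).
2. We construct an operator that matches it. This determines the asymptotic frontier, including its constant, for calibrated rules with bounded evidence (Theorems 2 and 3).
3. We show that two sources already force a trade-off for every $N\ge3$, and that it persists without smoothness as a sensitivity to noise (Theorem 4).
4. We show that, at fixed bias and resolution, DENO needs polynomial curvature where logarithmic curvature suffices (Theorem 5).

## 2 LIMITS OF REPLICATION-ROBUST POOLING

### 2.1 Problem Setup

As in DENO, an instance is a pair $(m,e)$ of a similarity representation, or *location*, $m\in\mathbb R^d$ and signed evidence $e$. We normalize evidence to $[-1,1]$. A *pooling rule* $F$ is a permutation-invariant real function of a bag $X=((m_i,e_i))_{i=1}^N$. It is *calibrated* if it returns $e$ on $N$ copies of $(m,e)$. Put

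$$C_{ij}=e^{-\|m_i-m_j\|_2^2/2},\qquad d_i=\sum_jC_{ij},\qquad \kappa(X)=\max_{w\ge0,\ w\ne0}\frac{(\sum_iw_i)^2}{w^\top Cw}.$$

We call $\kappa$ the *effective number of sources*. It is the maximum diversity of Leinster & Meckes (2016). It depends only on the set of locations and lies between 1 and their number.

Write $X\sim Y$ if two bags of size $N$ have the same set of distinct instances. The *replication bias* and *evidence curvature* of $F$, per effective source, are

$$\varepsilon(F)=\sup_{X\sim Y}\frac{|F(X)-F(Y)|}{\kappa(X)},\qquad H(F)=\sup_{X,\ \|h\|_\infty\le1}\frac{|\nabla_e^2F(X)[h,h]|}{\kappa(X)}.$$

The maximum norm lets all instances move at once, as they do when a shared encoder is updated. The *joint curvature* $K(F;X)$ is the largest absolute second derivative of $F$ at $X$ along lines $(m_i+sv_i,\,e_i+sh_i)$ with $\|v_i\|_2\le1$ and $|h_i|\le1$.

For a symmetric function $f$ on a cube $[a,b]^N$, define $\varepsilon(f)$ and $H(f)$ in the same way with $\kappa=1$. Placing all instances at one location restricts $F$ to such an $f$, with $\varepsilon(f)\le\varepsilon(F)$ and $H(f)\le H(F)$.

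### 2.2 Signed Capacity Pooling

Fix $0<\alpha\le\frac12$ and $t\ge1$, and let $\lambda=\alpha/t$. For $a\in[1-\alpha,1+\alpha]^N$, set $r_i=a_i/d_i$ and

$$\Phi(C,a)=\max_{w\ge0}\Big\{a^\top w-\tfrac12w^\top Cw-\lambda\sum_iw_i\Big(\ln\frac{w_i}{r_i}-1\Big)\Big\}.\tag{1}$$

The pooled evidence is

$$\boxed{\mathcal S(X)=\frac{\Phi(C,\mathbf 1+\alpha e)-\Phi(C,\mathbf 1-\alpha e)}{2\alpha(1+\lambda)}.}\tag{2}$$

The definition makes sense for any positive semidefinite $C$ with nonnegative entries and unit diagonal.

The first two terms of (1) define a weighted kernel capacity. It ignores multiplicity because replicas can share a weight; Balduzzi et al. (2018) likewise obtain invariance to copies by optimizing weights. The last term is entropic smoothing (Nesterov, 2005). The opposite tilts and the use of degrees come from DENO.

### 2.3 Theoretical Guarantees

**Arbitrary smooth rules.** The first result bounds how well any symmetric function can distinguish two constant bags.

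**Theorem 1 (Replication–Curvature Inequality).** *There is a universal sequence $\eta_N=O(\ln\ln N/\ln N)$ such that, for all sufficiently large $N$, every symmetric $C^2$ function $f$ on $[a,b]^N$ satisfies*

$$\boxed{|f(b\mathbf 1)-f(a\mathbf 1)|\le(1+\eta_N)\left[\varepsilon(f)+\frac{H(f)\,(b-a)^2}{2\ln N}\right].}\tag{3}$$

*If $f$ is convex, $2\ln N$ may be replaced by $4\ln N$.*

The inequality also applies when locations move or several sources are present. Given instances $z_1(x),\dots,z_J(x)$ that depend affinely on $x$, apply it to $f(x_1,\dots,x_n)=F((z_j(x_i))_{i,j})$, where $N=Jn$. For a rule that adds the evidence of $J$ separated sources, the left side of (3) grows by a factor $J$. This is why we measure bias and curvature per effective source.

**Attainability.** The operator (2) meets the bound and retains DENO's exact identities.

**Theorem 2 (Guarantees for Signed Capacity Pooling).** *Let $N\ge3$. In every dimension $d$, the following hold.*

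*(i) $\mathcal S$ is smooth, calibrated, odd in $e$ and increasing in each $e_i$. On replicas of $J$ sources it reduces exactly to $J$-dimensional programs, and it is invariant under uniform replication. If distinct sources have similarity zero, it equals the sum of their evidences for all multiplicities.*

*(ii) Its bias and evidence curvature satisfy*

$$\boxed{\varepsilon(\mathcal S)\le(1+\alpha)\frac{\ln N}{t},\qquad H(\mathcal S)\le(1+\alpha)\frac{t+3}{2}.}$$

*(iii) If $t\ge\ln N$, then $K(\mathcal S;X)\le c\,\alpha^{-2}\,t\,\kappa(X)\ln(2\kappa(X))$ for an absolute constant $c$.*

Let $H_N^\star(\varepsilon)$ be the infimum of $H(F)$ over calibrated $C^2$ rules with $\varepsilon(F)\le\varepsilon$.

**Theorem 3 (Exact Asymptotic Frontier).** *For fixed $\varepsilon\in(0,2]$,*

$$\boxed{\lim_{N\to\infty}\frac{H_N^\star(\varepsilon)}{\ln N}=\begin{cases}1/(2\varepsilon),&0<\varepsilon\le1,\\[2pt]1-\varepsilon/2,&1\le\varepsilon\le2.\end{cases}}$$

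*As $\alpha\to0$, the first branch is attained by $\mathcal S$ and the second by a mixture of $\mathcal S$ with mean evidence.*

DENO's two-branch design is therefore asymptotically optimal once its determinantal branch is replaced by (2).

**Two sources and nonsmooth rules.** Max pooling has zero replication bias, but noise inflates it. This conflict is unavoidable. For bounded measurable $f$ on $[-1,1]^N$, let $\varepsilon_2(f)$ be the replication bias over bags with exactly two distinct values. Define the *noise bias*

$$\zeta_\sigma(f)=\sup|\mathbb Ef(U)-f(\mathbb EU)|.$$

The supremum is over $U_i=g_i(Z_i)$, where the $Z_i$ are independent standard Gaussians and each $g_i:\mathbb R\to[-1,1]$ is $\sigma$-Lipschitz. Clipped Gaussian noise of scale $\sigma$ is an example.

**Theorem 4 (Duplication versus Noise).** *Let $N\ge3$, and let $f$ be bounded, measurable and symmetric, with $f(x\mathbf 1)=x$. For $0<p<\frac12$, define $y$ by $\Pr(Z_1>y)=p$ and put $\theta=1-2p-(1-p)^N+p^N$. Then $\theta>0$, and whenever $s=\sigma y/(1-p)\in(0,\frac23]$,*

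$$\boxed{\varepsilon_2(f)+2\zeta_\sigma(f)\ge\theta s(1-s).}\tag{4}$$

*In particular, if $N\to\infty$ and $\sigma\sqrt{\ln N}\to0$, then*

$$\varepsilon_2(f)+2\zeta_\sigma(f)\ge(1-o(1))\,\sigma\sqrt{2\ln N},\tag{5}$$

*and the constant is sharp. If $f$ is also $C^2$ and $\varepsilon_2(f)\le\varepsilon$ for some $\varepsilon\in(0,\theta/3]$, then*

$$\varepsilon H(f)\ge\tfrac14\,\theta(\theta-4\varepsilon)\,y^2.\tag{6}$$

By (6), no calibrated $C^2$ rule is exactly replication invariant for any $N\ge3$. With $p=\ln N/N$, the right side of (6) is $(\frac12-o(1))\ln N$ as $N\to\infty$ and $\varepsilon\to0$. For small bias, two sources thus force the sharp constant. The proof uses binomial multiplicities with prevalences $p$ and $1-p$.

### 2.4 Gradient-Lipschitz Variant

Smoothness can also be measured by $G(f)=\sup|\nabla^2f(x)[h,h']|$ over all $x$ and $\|h\|_\infty,\|h'\|_\infty\le1$. This is the Lipschitz constant of the gradient from $\ell_\infty$ to $\ell_1$, the measure used by Samakhoana & Grimmer (2025). Polarization gives $H\le G\le2H$.

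**Proposition 1 (Gradient-Lipschitz Bound).** *Let $f$ be symmetric and $C^2$ on $[-1,1]^N$, with $f(x\mathbf 1)=x$ and $\varepsilon(f)\le\varepsilon$, where $0<\varepsilon\le1$. Then, as $N\to\infty$, uniformly in $\varepsilon$,*

$$\varepsilon\,G(f)\ge(1-\varepsilon-o(1))\ln N.$$

Theorem 2 and $G\le2H$ match this as $\alpha,\varepsilon\to0$. For small bias, the same operator is therefore asymptotically optimal under both measures.

## 3 COMPARISON WITH EXISTING OPERATORS

### 3.1 Signed Determinantal Pooling

Let $L$ be the symmetrically degree-normalized Gaussian kernel of bandwidth $\ell$, and let $D_\pm=\operatorname{diag}(e^{\pm v_i/4})$. DENO uses

$$\mathcal A(L,v)=2\big[\ln\det(I+D_+LD_+)-\ln\det(I+D_-LD_-)\big].$$

Its evidence head can apply any gain $\gamma>0$. After rescaling the output so that it is calibrated, every DENO score has the form

$$\mathcal D=\beta\,\frac{\mathcal A(L,\gamma e)}{\gamma}+(1-\beta)\frac1N\sum_ie_i,\qquad\beta\in[0,1].$$

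A very large bandwidth removes curvature in the locations by ignoring them. We therefore record the *resolution* $\rho(F)=F(X_1)-\frac12$. Here $X_1$ has $N/2$ instances at each of two locations at distance 1, all with evidence $\frac12$, so $\rho$ is the credit given for a second source. Let $X_0$ consist of $N$ copies of the instance $(0,1)$.

**Theorem 5 (Polynomial Curvature of DENO).** *Let $N\ge6$ be even and $0<\varepsilon\le1$. For all $\beta,\gamma,\ell$ with $\varepsilon(\mathcal D)\le\varepsilon$,*

$$\boxed{K(\mathcal D;X_0)\ge8\,\rho(\mathcal D)\Big(\frac{N-1}{2}\Big)^{1/\varepsilon}.}$$

*If $\ell=1$ and $\varepsilon$ is fixed, then also $K(\mathcal D;X_0)\ge N^{2/\varepsilon-o(1)}$. Both bounds hold along a direction that moves only the locations.*

For comparison, take $\alpha=\frac12$ and $t=3\ln N/(2\varepsilon)$ in (2). Then $\mathcal S$ has bias at most $\varepsilon$ and resolution above $0.12$ (Appendix A.6). Its joint curvature is $O(\ln N/\varepsilon)$ on all bags with bounded $\kappa$, and Theorem 1 shows that this order is optimal.

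### 3.2 Convex Pooling Rules

Normalized log-sum-exp, $t^{-1}\ln(N^{-1}\sum_ie^{te_i})$, has bias at most $\ln N/t$ and curvature at most $t$. For fixed $\varepsilon\le1$, the convex case of Theorem 1 shows that it is asymptotically optimal among calibrated rules that are convex in the evidence. Convexity therefore costs exactly a factor of two in $H$. Opposite tilts recover this factor, because their two Hessians are essentially positive semidefinite and enter with opposite signs and half weight.

## 4 DISCUSSION AND CONCLUSION

For calibrated smooth rules, DENO's exact invariance cannot be extended to selective replication. It can be extended approximately. At fixed bias $\varepsilon\le1$ the least evidence curvature is asymptotic to $\ln N/(2\varepsilon)$, and signed capacity pooling attains it without DENO's polynomial sensitivity to the similarity representation.

These are worst-case statements about pooling operators. They allow instances to share a location while differing in evidence, and they make no claim about predictive accuracy. We report no experiments. The constants are sharp only asymptotically, and the joint-curvature bound has a factor $\ln(2\kappa)$ that we have not shown to be necessary. Evaluating $\mathcal S$ requires solving two strictly concave programs.

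## A PROOFS OF THEORETICAL GUARANTEES

### A.1 The Replication–Curvature Inequality

Independent random walks are the classical tool for lower bounds in prediction with expert advice (Cesa-Bianchi et al., 1997). We stop them so that a bag starting near either end of an interval acquires the same set of values.

**Lemma 1 (Lattice Filling).** *For large $N$, let $k=\lceil\ln^2N\rceil$. There is a process $\xi(0)=1,\xi(1),\dots,\xi(T)$ on $\{0,\dots,k\}$, with a filtration, such that:*

- *given the past, each increment is either zero or a uniform sign;*
- *$T/k^2\le(1+O(\ln\ln N/\ln N))/(2\ln N)$;*
- *$\lfloor N/2\rfloor$ independent copies of $\xi(T)$ cover $\{0,\dots,k\}$ with probability at least $1-1/N$.*

*Proof.* Write $\Lambda=\ln N$. Let $R$ be the least integer with the parity of $k$ that is at least $k^2/(2(\Lambda-9\ln\Lambda))$, and put $T=R-1$. Then $R\sim\Lambda^3/2$ and the second property holds.

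At time zero, draw a target uniformly from $\{1,\dots,k\}$. Run a simple random walk from 1, and freeze it once it is at 0 or at the target. This gives the first property.

By the ballot theorem, the unfrozen walk stays positive and is at $k$ at time $T$ with probability $2^{-T}\frac kR\binom R{(R+k)/2}$. On this event it visits every possible target. The standard entropy bound for binomial coefficients gives

$$2^{-R}\binom R{(R+k)/2}\ge\frac{e^{-R\,I(k/R)}}{R+1},\qquad I(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le\frac{x^2}2+x^4.$$

Since $k^4/R^3=o(1)$, each $j\in\{1,\dots,k\}$ satisfies

$$\Pr(\xi(T)=j)\ge\frac{2\,e^{-\Lambda+9\ln\Lambda-o(1)}}{R(R+1)}\ge\frac{\Lambda^3}N.$$

Also $\Pr(\xi(T)=0)\ge(1-1/k)/2\ge\Lambda^3/N$. Some site is therefore missed with probability at most $(k+1)\exp(-\lfloor N/2\rfloor\Lambda^3/N)\le1/N$. □

*Proof of Theorem 1.* Rescale to $[a,b]=[0,1]$. Write $H=H(f)$, $g(x)=f(x\mathbf 1)$ and $\Delta=g(1)-g(0)$. Since $|g''|\le H$,

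$$|g(x)-g(0)-x\Delta|\le Hx(1-x)/2.\tag{7}$$

Let $u\in[0,1]^N$ have mean $\bar u$. By symmetry, $\nabla f(\bar u\mathbf 1)$ is parallel to $\mathbf 1$, so Taylor's theorem gives $|f(u)-g(\bar u)|\le H/2$. Together with (7), this shows

$$\sup f-\inf f\le|\Delta|+2H.\tag{8}$$

Let $U_i=\xi_i(T)/k$ for $N$ independent copies of the process in Lemma 1. Each step of the vector $(\xi_i/k)_i$ has conditional mean zero and maximum norm at most $1/k$. It therefore changes the expectation of $f$ by at most $H/(2k^2)$. Hence both

$$E_0=\mathbb Ef(U)-g(1/k)\qquad\text{and}\qquad E_1=\mathbb Ef(\mathbf 1-U)-g(1-1/k)$$

have absolute value at most $TH/(2k^2)$.

With probability at least $1-1/N$, the bags $U$ and $\mathbf 1-U$ have the same set of values. By (8),

$$|\mathbb Ef(U)-\mathbb Ef(\mathbf 1-U)|\le\varepsilon(f)+(|\Delta|+2H)/N.$$

By (7), $|g(1-1/k)-g(1/k)|\ge(1-2/k)|\Delta|-H/k$. Combining these bounds gives

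$$\Big(1-\frac2k-\frac1N\Big)|\Delta|\le\varepsilon(f)+|E_1-E_0|+H\Big(\frac1k+\frac2N\Big).$$

Now $|E_1-E_0|\le TH/k^2$ and Lemma 1 give (3). If $f$ is convex, Jensen's inequality gives $E_0,E_1\ge0$, so $|E_1-E_0|\le TH/(2k^2)$. □

### A.2 Signed Capacity Pooling

*Proof of Theorem 2.* Write $|w|=\sum_iw_i$ and $\bar\kappa=(1+\alpha)\kappa$. The objective in (1) is strictly concave, tends to $-\infty$ at infinity, and has infinite inward slope where $w_i=0$. Its unique maximizer is therefore positive and is characterized by

$$(Cw)_i+\lambda\ln(w_i/r_i)=a_i.\tag{9}$$

The Jacobian $M=C+\lambda\operatorname{diag}(1/w_i)$ is positive definite. By the implicit function theorem, $w$ and $\Phi$ are smooth.

**Exact identities.** Oddness is immediate from (2). Monotonicity follows from $\partial\Phi/\partial a_i=w_i(1+\lambda/a_i)>0$.

Suppose the sources have similarity matrix $S$, multiplicities $\nu$ and degrees $q=S\nu$. By uniqueness, replicas receive equal weights. In terms of the total source weights $W_j$, program (1) becomes the same program with kernel $S$ and reference weights $a_j\nu_j/q_j$. These are unchanged when $\nu$ is scaled.

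If $S=I$, then $W=a$ solves (9), and $\Phi=\sum_j(a_j^2/2+\lambda a_j)$. Substituting in (2) gives $\mathcal S=\sum_je_j$. The case of one source is calibration. This proves (i).

**Total weight.** We claim that

$$|r|\le\bar\kappa,\qquad|w|\le\bar\kappa.\tag{10}$$

Let $\omega_i=1/d_i$, so that $|\omega|$ is the kernel analogue of the spread of Willerton (2015). Then

$$\omega^\top C\omega\le\sum_{ij}C_{ij}\frac{\omega_i^2+\omega_j^2}2=|\omega|.$$

Hence $|\omega|\le\kappa$, which gives the first bound. For the second, multiply (9) by $w_i$ and sum. The log-sum inequality gives

$$\frac{|w|^2}\kappa+\lambda|w|\ln\frac{|w|}{|r|}\le(1+\alpha)|w|,$$

which is impossible if $|w|>\bar\kappa$.

**Replication bias.** Let $\Phi_0=\max_{w\ge0}(a^\top w-\frac12w^\top Cw)$. This depends only on the set of distinct instances. A maximizer $w^0$ exists because $w^\top Cw\ge\|w\|_2^2$ for $w\ge0$. It satisfies $(Cw^0)_i=a_i$ whenever $w_i^0>0$. It follows that $w_i^0\le a_i\le Nr_i$, and that

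$$|w^0|^2/\kappa\le(w^0)^\top Cw^0=a^\top w^0\le(1+\alpha)|w^0|,$$

so $|w^0|\le\bar\kappa$.

Evaluate (1) at $w^0$ for a lower bound on $\Phi$. For an upper bound, use $-w_i(\ln(w_i/r_i)-1)\le r_i$ and (10). This gives

$$-\lambda\bar\kappa(\ln N-1)\le\Phi-\Phi_0\le\lambda\bar\kappa.$$

Between bags $X\sim Y$, each term in the numerator of (2) thus changes by at most $\lambda\bar\kappa\ln N$. So $\mathcal S$ changes by at most $\bar\kappa\ln N/t$.

**Evidence curvature.** Put $u_i=a_i+\lambda\ln r_i$. The objective becomes $u^\top w-\frac12w^\top Cw-\lambda\sum_iw_i(\ln w_i-1)$. Along a line of bags, differentiating (9) gives $Mw'=b$, where $b=u'-C'w$. Since $\Phi'=u'^\top w-\frac12w^\top C'w$, we obtain

$$\Phi''=u''^\top w-\tfrac12w^\top C''w+b^\top M^{-1}b,\qquad0\le b^\top M^{-1}b\le\frac1\lambda\sum_iw_ib_i^2.\tag{11}$$

If only the evidence moves, then $C'=C''=0$, $|u_i'|\le\alpha(1+2\lambda)$ and $-4\lambda\alpha^2\le u_i''\le0$. By (10), both tilts satisfy

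$$-4\lambda\alpha^2\bar\kappa\le\Phi''\le\alpha^2(1+2\lambda)^2\bar\kappa/\lambda.$$

Their difference is at most the length of this interval. Since $\lambda\le\frac12$,

$$|\mathcal S''|\le\frac{t\bar\kappa}2\cdot\frac{1+4\lambda+8\lambda^2}{1+\lambda}\le\frac{t\bar\kappa}2(1+5\lambda)\le\bar\kappa\,\frac{t+3}2.$$

This proves (ii).

**Joint curvature.** If the locations move with speed at most 1, differentiating the Gaussian kernel gives

$$(C_{ij}')^2\le8C_{ij}^2\ln(1/C_{ij}),\qquad|C_{ij}''|\le C_{ij}\big(4+8\ln(1/C_{ij})\big).$$

For a positive vector $x$ and $y=Cx$, Jensen's inequality gives $\sum_jC_{ij}x_j\ln(1/C_{ij})\le y_i\ln(|x|/y_i)$. With Cauchy–Schwarz, this yields

$$(C'x)_i^2\le8y_i^2\ln\frac{|x|}{y_i},\qquad|(C''x)_i|\le y_i\Big(4+8\ln\frac{|x|}{y_i}\Big).\tag{12}$$

First take $x=\mathbf 1$. Then $(d_i'/d_i)^2$ and $|d_i''/d_i|$ are $O(\ln N)$. Since $t\ge\ln N$ implies $\lambda\ln N\le\frac12$, both $u_i'$ and $u_i''$ are $O(1)$.

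Next take $x=w$. Since $|w|\le2\kappa$, both bounds in (12) are $O((1+y_i^2)\ln(2\kappa))$. If $y_i\le a_i$, then $w_iy_i^2\le3w_i$. Otherwise (9) gives $w_i\le r_ie^{3/2-y_i}$, so $w_iy_i^2\le3r_i$. By (10), $\sum_iw_i(1+y_i^2)=O(\kappa)$.

Equation (11) now gives $|\Phi''|=O(\kappa\ln(2\kappa)/\lambda)$. Dividing by $2\alpha(1+\lambda)$ proves (iii). □

### A.3 The Asymptotic Frontier

*Proof of Theorem 3.* Restrict a calibrated rule to one location and to an evidence interval of length $D\le2$. Theorem 1 gives

$$\frac{H(F)}{\ln N}\ge\frac2{D^2}\Big(\frac D{1+\eta_N}-\varepsilon\Big).$$

Taking $D=2\min\{\varepsilon,1\}$ proves the lower bound.

For $\varepsilon\le1$, take $t=(1+\alpha)\ln N/\varepsilon$ in Theorem 2. The bias is at most $\varepsilon$, and the curvature is at most $(1+\alpha)^2\ln N/(2\varepsilon)+O(1)$.

For $1\le\varepsilon\le2$, give weight $2-\varepsilon$ to the rule just built for bias 1, and weight $\varepsilon-1$ to the mean. The mean has bias at most 2 and curvature zero. The mixture therefore has bias at most $\varepsilon$ and curvature at most $(1+\alpha)^2(1-\varepsilon/2)\ln N+O(1)$. Let $N\to\infty$ and then $\alpha\to0$. □

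### A.4 Duplication versus Noise

Gaussian noise can hide rare outliers, as is familiar from sparse detection (Donoho & Jin, 2004). We use an exact form of this fact. One random bag is a noisy version both of a bag with rare high values and of a bag with rare low values.

*Proof of Theorem 4.* We have $(1-p)^N-p^N=(1-2p)\sum_{i=0}^{N-1}(1-p)^ip^{N-1-i}$. For $N\ge3$ the sum is less than 1 by the binomial theorem, so $\theta>0$.

Let $\Psi$ and $\psi$ be the standard normal distribution function and density. A standard Gaussian $Z$ conditioned on $Z\le y$ has the law of $Q(Z)$, where $Q=\Psi^{-1}\circ((1-p)\Psi)$. The function $\iota=\psi\circ\Psi^{-1}$ is concave, since $\iota''=-1/\iota$, and it vanishes at 0. Hence

$$0\le Q'(z)=\frac{(1-p)\,\iota(\Psi(z))}{\iota((1-p)\Psi(z))}\le1.$$

This is a one-dimensional case of the contraction theorem of Caffarelli (2000).

**Three descriptions of one bag.** Write $\zeta=\zeta_\sigma(f)$, and note that $\sigma y=(1-p)s$. For $|c|\le1-s$, let

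$$U_i=c+\sigma\max\{-y,\min\{Z_i,y\}\},\qquad R_c=\mathbb Ef(U).$$

Since $\mathbb EU=c\mathbf 1$, we have $|R_c-c|\le\zeta$.

Now condition on the set $\{i:Z_i>y\}$. Coordinates in this set equal $c+(1-p)s$. The others are distributed as independent $\sigma$-Lipschitz images of Gaussians, by the bound on $Q'$. Their mean is $c-ps$, because the unconditional mean is $c$. Therefore $|R_c-A_c|\le\zeta$, where $A_c$ is the expectation of $f$ on independent draws from

$$(1-p)\,\delta_{c-ps}+p\,\delta_{c+(1-p)s}.$$

Conditioning instead on $\{i:Z_i<-y\}$ gives $|R_c-B_c|\le\zeta$, where $B_c$ is the expectation under

$$p\,\delta_{c-(1-p)s}+(1-p)\,\delta_{c+ps}.$$

**Exchanging multiplicities.** Put $h=(1-2p)s$. The laws defining $A_c$ and $B_{c+h}$ have the same two atoms, at distance $s$, with their probabilities exchanged. Both values appear in the bag with the same probability under the two laws. The conditional expectations of $f$ on that event differ by at most $\varepsilon_2(f)$. On constant bags, $f$ is known by calibration. Hence

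$$R_{c+h}-R_c\le B_{c+h}-A_c+2\zeta\le\big((1-p)^N-p^N\big)s+\varepsilon_2(f)+2\zeta.$$

Let $n=\lfloor2/s\rfloor-2$. Since $s\le\frac23$, we have $n\ge1$ and $n+1\ge1/s$. The centers $c_j=-1+s+jh$, for $0\le j\le n$, all satisfy $|c_j|\le1-s$. Sum the last inequality over consecutive centers and use $R_{c_n}-R_{c_0}\ge nh-2\zeta$. This gives

$$n\theta s\le(n+1)\big(\varepsilon_2(f)+2\zeta\big),$$

which proves (4). With $p=\ln N/N$ we have $\theta\to1$ and $y\sim\sqrt{2\ln N}$, which proves (5).

**Sharpness.** The midrange $\frac12(\max+\min)$ has zero replication bias. By Gaussian concentration, each $U_i-\mathbb EU_i$ in the definition of $\zeta_\sigma$ is $\sigma$-sub-Gaussian. So

$$0\le\mathbb E\max_iU_i-\max_i\mathbb EU_i\le\sigma\sqrt{2\ln N}.$$

The minimum satisfies the same bounds with the opposite sign. The midrange therefore has $2\zeta_\sigma\le\sigma\sqrt{2\ln N}$.

**Smooth rules.** We show that $\zeta_\sigma(f)\le H(f)\sigma^2/2$. Following Bass (1983), write $Z_i=W_i(1)$ for independent Brownian motions, and let $Y_i(\tau)=\mathbb E[g_i(Z_i)\mid W_i(\tau)]$. These martingales stay in $[-1,1]$ and satisfy $dY_i=v_i\,dW_i$ with $|v_i|\le\sigma$. By Itô's formula,

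$$\mathbb Ef(U)-f(\mathbb EU)=\frac12\,\mathbb E\int_0^1\sum_iv_i^2\,\partial_{ii}f(Y(\tau))\,d\tau.$$

The sum is the average of $\nabla^2f[\tilde v,\tilde v]$ over all sign choices $\tilde v_i=\pm v_i$. Its absolute value is thus at most $H(f)\sigma^2$, as required.

Since $\sigma\le s/y$, inequality (4) gives $\varepsilon+H(f)s^2/y^2\ge\theta s(1-s)$. Taking $s=2\varepsilon/\theta$ proves (6). □

### A.5 The Gradient-Lipschitz Bound

*Proof of Proposition 1.* Take $k$ and $T$ from Lemma 1. Put $G=G(f)$, $D=2\varepsilon$, $\delta=D/k$ and $n=\lfloor1/\varepsilon\rfloor$. Define centers $c_j=-1+\delta+j(D-2\delta)$ for $0\le j\le n$.

Split the coordinates into two groups of size at least $\lfloor N/2\rfloor$, and use an independent copy of $\xi$ for each coordinate. Let $V_j(\tau,\tau')$ be the expectation of $f$ when coordinates in the first group equal $c_j+\delta(\xi_i(\tau)-1)$ and those in the second equal $c_j-\delta(\xi_i(\tau')-1)$. We use only $\tau'=0$ when $j=0$ and only $\tau=0$ when $j=n$, so all coordinates lie in $[-1,1]$.

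Let $0<j<n$, and condition on the history that produces the bag $x$ at times $(\tau,\tau')$. The next increments $h,h'$ of the two groups are symmetric and have disjoint supports, so $\|h\pm h'\|_\infty\le\delta$. The quantity

$$f(x+h)+f(x-h)-f(x+h')-f(x-h')$$

is a mixed second difference with sides $h+h'$ and $h-h'$. Its absolute value is at most $G\delta^2$. Hence $|V_j(\tau+1,\tau')-V_j(\tau,\tau'+1)|\le G\delta^2/2$. Summing over $\tau+\tau'=T-1$ gives

$$|V_j(T,0)-V_j(0,T)|\le TG\delta^2/2.$$

The Taylor argument of Appendix A.1 gives the same bound for $|V_0(T,0)-c_0|$ and $|V_n(0,T)-c_n|$.

For $0\le j<n$, the bags defining $V_j(T,0)$ and $V_{j+1}(0,T)$ lie in the same lattice $c_j-\delta+\delta\{0,\dots,k\}$. Both fill it except with probability $2/N$. By (8), rescaled to this interval, the two expectations differ by at most $\varepsilon+2(D+2GD^2)/N$. Summing along the chain from $c_0$ to $c_n$ gives

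$$n(D-2\delta)\le n\Big(\varepsilon+\frac{2(D+2GD^2)}N\Big)+(n+1)\frac{TG\delta^2}2.$$

By Lemma 1, this implies

$$(1-o(1))\,\varepsilon\le\frac{n+1}n\cdot\frac{G\varepsilon^2}{\ln N}.$$

The claim follows from $n/(n+1)\ge1-\varepsilon$. □

### A.6 Polynomial Curvature of DENO

*Proof of Theorem 5.* Put $x=e^{\gamma/2}>1$ and $n=N-1\ge5$.

**Small bias forces a large gain.** Place all instances at one location, so that $L=\mathbf 1\mathbf 1^\top/N$. Give $n$ of them evidence $1$ and the other evidence $-1$. Then

$$\frac{\mathcal A(L,\gamma e)}\gamma=\frac1{\ln x}\ln\frac{N+nx+1/x}{N+n/x+x}=\frac{\chi(\ln x)}{\ln x},\qquad\chi(s)=\ln\frac{ne^s+1}{e^s+n}.$$

Exchanging the two multiplicities negates $\mathcal D$. The bias assumption therefore gives

$$\beta\,\frac{\chi(\ln x)}{\ln x}+(1-\beta)\Big(1-\frac2N\Big)\le\frac\varepsilon2\le\frac12.$$

Since $1-2/N\ge\frac23$ and $\chi(\ln x)>0$, it follows that $\beta\ge\frac14$ and $\chi(\ln x)/\ln x\le\varepsilon/2$.

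We have $\chi(0)=0$ and $\chi'(s)=(n^2-1)/(n^2+1+2n\cosh s)$, so $\chi$ is increasing and concave on $[0,\infty)$. Also $\chi(\ln n)\ge\ln(n/2)$. If $x\le n$, concavity would give $\chi(\ln x)/\ln x\ge\ln(n/2)/\ln n>\frac12$, a contradiction. Thus $x>n$ and $\chi(\ln x)\ge\ln(n/2)$, which yields

$$x\ge(n/2)^{2/\varepsilon}.\tag{13}$$

**A large gain forces curvature.** Take two groups of $N/2$ instances at distance $\delta$, all with evidence $a$. The nonzero eigenvalues of $L$ are $1$ and $\mu=\tanh(\delta^2/(4\ell^2))$, so

$$\mathcal D=a+\frac\beta{\ln x}\ln\frac{1+x^a\mu}{1+x^{-a}\mu}.\tag{14}$$

Starting from $X_0$, move the two groups in opposite directions at unit speed. Then $a=1$ and $\delta=2|s|$, and the second derivative of (14) at $s=0$ gives

$$K(\mathcal D;X_0)\ge\frac{2\beta(x-1/x)}{\ell^2\ln x}.\tag{15}$$

With $a=\frac12$ and $\delta=1$, equation (14) gives

$$\rho(\mathcal D)\le\frac{\beta(x^{1/2}-x^{-1/2})}{4\ell^2\ln x}.$$

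Hence $K(\mathcal D;X_0)\ge8\rho(\mathcal D)\sqrt x$, and (13) proves the first claim. If $\ell=1$, the right side of (15) is at least $\sinh(\ln x)/\ln x$, which increases with $x$. Then (13) proves the second claim. □

**Resolution of $\mathcal S$.** On $X_1$ all degrees are equal, so $w=r$ solves (9). Substituting in (1) and (2) gives $\mathcal S(X_1)=1/(1+e^{-1/2})$. Thus $\rho(\mathcal S)>0.12$ for all $\alpha$ and $t$.
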